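# Estimation and variable selection for partial functional linear regression on a slowly refining grid

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much information about the slope parameters of a partial functional linear model remains when Gaussian curves are recorded on a common grid whose mesh tends to zero arbitrarily slowly. The answer is an explicit matrix that does not depend on the grid. With one scalar covariate, it is positive unless the covariate and the curve are jointly Gaussian. We construct a root-$n$ asymptotically normal estimator that attains this information for every square integrable slope function, and we prove a matching local minimax lower bound. With several covariates, root-$n$ estimation and oracle variable selection are possible whenever no linear combination of them is jointly Gaussian with the curve.

**Keywords** Partial functional linear regression · Common grid · Information bound · Stein's identity · Variable selection

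## 1 Introduction

The theory of regression on a completely observed curve is well developed; see Hall and Horowitz (2007). In applications, curves are recorded at finitely many times. If these times are drawn independently for each subject, the sample can be pooled, and Yan and Yao (2026) obtained the minimax prediction rates in that case. If all subjects share one grid, as with annual records, nothing is seen between the grid points. One then expects an error that no sample size removes, as Cai and Yuan (2011) found for the mean function.

Often the curve $X$ is a control variable, and interest lies in the coefficients of a $d$-dimensional covariate $Z$ in the model
$$Y=\alpha+\int_0^1\gamma(t)X(t)\,dt+Z^T\beta_0+\varepsilon. \tag{1.1}$$
Shin (2009) established asymptotic normality when $E(Z|X)$ is linear in $X$. Kong et al. (2016) allowed discrete measurements that are dense enough for the smoothing error to be negligible. Tang and Jin (2019) allowed $E(Z|X)$ to be nonlinear. They split $Z$ into a linear functional of $X$ and a residual $H$, and gave the limit law $N(0,\sigma^2\Omega^{-1})$ with $\Omega=E(HH^T)$. Their Remark 2.3 distinguishes several forms of dependence between $H$ and $X$, all of which lead to this formula. Their Remark 2.4 leaves open the case of discrete observations whose mesh is only known to tend to zero.

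In this paper, we ask whether these two remarks are connected. Does the dependence between $H$ and $X$ decide how much of $\Omega$ survives on a coarse grid? For Gaussian curves on a common grid, it does. We identify the surviving information $J$ and attain it with one estimator that is not told the form of the dependence. For scalar $Z$, the answer is as follows.

- If $E(Z|X)$ is nonlinear, $J$ is the variance of its nonlinear part.
- If $E(Z|X)$ is linear and $\mathrm{var}(Z|X)$ is not constant, $J$ is the arithmetic mean minus the harmonic mean of $\mathrm{var}(Z|X)$.
- If $H$ is independent of $X$, then $J=\mathrm{var}(H)-1/I_H$, where $I_H$ is the Fisher information of $H$ for location.
- In these and all remaining cases, $J=0$ if and only if $(X,Z)$ is Gaussian.

The unobserved part of the curve acts as an omitted variable, and our moment conditions descend from known devices for such problems. Geary (1942) and Reiersøl (1950) used non-normality in the errors-in-variables model, and Bickel and Ritov (1987) studied efficiency there. Lewbel (2012) used heteroscedasticity, and Gao and Wang (2023) used a nonlinear first stage. Meijer et al. (2015) considered all three devices for panel data. In partially linear models, Mackey et al. (2018) and Jin et al. (2025) found a Gaussian barrier connected with Stein's identity, and reduced the bias to a higher power of the nuisance error for independent non-normal residuals. What we add is a single family of exactly valid moment conditions covering every non-Gaussian law, a proof that it exhausts the information, and an estimator attaining the bound with no rate condition on the mesh.

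Section 2 presents the estimator and the information bound. Section 3 treats variable selection, and Sect. 4 gives examples. The proofs are in the Appendix.

## 2 Estimation method and information bound

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$, and $\|\cdot\|_r$ for the $L^r$ norm of a random vector. Let $\mathcal L$ be the closed linear span of $1$ and the variables $X(t)$. Let $G$ be the componentwise projection of $Z$ onto $\mathcal L$, and put
$$H=Z-G,\qquad \Omega=E(HH^T).$$
These agree with the objects of Tang and Jin (2019) when the components of $G$ lie in their class $\mathcal G$. We do not require this.

**Assumption 1** $X$ is a centered Gaussian process with continuous paths, $\|X(s)-X(t)\|_2\le C|s-t|^\kappa$ for some $\kappa>0$, and $\gamma\in L_2[0,1]$.

**Assumption 2** $\varepsilon$ is independent of $(X,Z)$, with mean zero and variance $\sigma^2\in(0,\infty)$.

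**Assumption 3** $\Omega$ is invertible and $\|H\|_e:=\sup_{r\ge1}\|H\|_r/r<\infty$.

**Assumption 4** We observe $n$ independent copies of $(Y,Z,\{X(t):t\in T_n\})$. The nonrandom grid $T_n$ has $N_n$ points, contains $0$ and $1$, and has mesh $h_n\to0$.

The covariance of $X$ and the exponent $\kappa$ are unknown.

Define the *order* $k$ as the least degree of a polynomial $p$ for which $E\{p(H)|X\}$ is not almost surely constant, with $k=\infty$ if there is none. Thus $k=1$ means that $E(Z|X)$ is nonlinear. Since Assumption 3 makes the law of $H$ determined by its moments, $k=\infty$ means that $H$ is independent of $X$.

For a linear space $\mathcal P$ of polynomials on $\mathbb R^d$, let $\mathcal I(\mathcal P)$ be the closed linear span in $L^2$ of the variables
$$q(X)p(H)-H^TE\{q(X)\nabla p(H)\},\qquad p\in\mathcal P,\quad q\text{ bounded and measurable}. \tag{2.1}$$
Let $H^*(\mathcal P)$ be the projection of $H$ onto $\mathcal I(\mathcal P)$, and let $J(\mathcal P)$ be its second moment matrix. When $\mathcal P$ consists of all polynomials of degree less than $k$, we write $\mathcal I$, $H^*$ and
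$$J=E(H^*H^{*T}). \tag{2.2}$$

We now construct the estimator. For large $n$, put
$$m=\lfloor\min(n^{1/10},h_n^{-1})\rfloor,\qquad L=\lfloor\log\log m\rfloor .$$
Form $S\subset T_n$ by choosing a grid point nearest to each of $0,1/m,\dots,1$. Let $\hat X_i$ be the linear interpolant of $X_i$ on $S$. A tilde denotes the residual from least squares regression on $1$ and $\{X_i(t):t\in S\}$. Sample means and covariances are denoted by $\mathbb E_n$ and $\mathrm{cov}_n$.

Let $q_1=1,q_2,\dots$ enumerate the functions $\cos\langle e,\cdot\rangle$ and $\sin\langle e,\cdot\rangle$, with $e$ in a countable dense subset of $L_2[0,1]$ containing $0$. Give polynomials the inner product in which the monomials are orthonormal. For a space $\mathcal P$ of polynomials of degree at most $L$, let $\hat\psi_i$ be the vector with entries
$$q_l(\hat X_i)p(\tilde Z_i)-\tilde Z_i^T\mathbb E_n\{q_l(\hat X)\nabla p(\tilde Z)\}, \tag{2.3}$$
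where $l\le L$ and $p$ runs through an orthonormal basis of $\mathcal P$. Set
$$\hat D_i=\mathbb E_n(\tilde Z\hat\psi^T)\{\mathbb E_n(\hat\psi\hat\psi^T)+L^{-1}I\}^{-1}\hat\psi_i,$$
$$\hat J(\mathcal P)=\mathbb E_n(\hat D\tilde Z^T),\qquad \hat\beta(\mathcal P)=\hat J(\mathcal P)^{-1}\mathbb E_n(\hat D\tilde Y). \tag{2.4}$$
An estimator is set to zero whenever it is undefined.

Let $\hat k$ be the least degree, up to $L$, of a monomial $p$ satisfying
$$\max_{l\le L}|\mathrm{cov}_n\{q_l(\hat X),p(\tilde Z)\}|>n^{-1/4},$$
with $\hat k=L+1$ if there is none. Our estimators $\hat\beta$ and $\hat J$ are given by (2.4) for the polynomials of degree less than $\hat k$.

**Theorem 2.1** *Suppose that Assumptions 1–4 hold and $J$ is invertible. Then $\hat J\to_pJ$ and*
$$\sqrt n(\hat\beta-\beta_0)=n^{-1/2}\sum_{i=1}^nJ^{-1}H_i^*\varepsilon_i+o_p(1)\to_dN(0,\sigma^2J^{-1}). \tag{2.5}$$

Next we show that (2.5) cannot be improved on coarse grids. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator of $X$.

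**Assumption 5** $\varepsilon$ is normal and $n\lambda_{N_n+2d+1}\to\infty$.

Fix a law $P$ satisfying Assumptions 1–3. Let $\mathcal U_\delta$ consist of the laws $P'$ satisfying (1.1) and these assumptions such that:

- the law of $X$, the law of $\varepsilon$ and the order $k$ are the same as under $P$;
- $\|H\|_e$ exceeds its value under $P$ by at most one;
- $\alpha$, $\beta_0$, $\gamma$ (in $L_2$), $G$ (in mean square) and the law of $(X,H)$ (in the Prokhorov metric on $L_2\times\mathbb R^d$) are within $\delta$ of their values under $P$.

For an estimator $\bar\beta$ and a loss $\ell$, write
$$r_{n,\delta}(\bar\beta)=\sup_{P'\in\mathcal U_\delta}E_{P'}\ell\big(\sqrt n\{\bar\beta-\beta_0(P')\}\big).$$

**Theorem 2.2** *Suppose that Assumptions 1–5 hold.*

*(1) If $J$ is invertible and $\ell\ge0$ is bounded and continuous with symmetric convex sublevel sets, then*
$$\lim_{\delta\downarrow0}\liminf_n\inf_{\bar\beta}r_{n,\delta}(\bar\beta)=\lim_{\delta\downarrow0}\limsup_n r_{n,\delta}(\hat\beta)=\int\ell\,dN(0,\sigma^2J^{-1}). \tag{2.6}$$

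*(2) If $J$ is singular, then for all $\delta,M>0$,*
$$\inf_{\bar\beta}\sup_{P'\in\mathcal U_\delta}P'\{\sqrt n|\bar\beta-\beta_0(P')|>M\}\to1 .$$

**Remark 2.1** The grid condition in Assumption 5 is sharp for Brownian motion on equally spaced grids, where it reads $N_n=o(\sqrt n)$. If instead $N_n\ge c\sqrt n$, least squares on a suitable subgrid has the limit $N(0,\sigma^2\Omega^{-1})$. The information therefore changes from $J$ to $\Omega$ at $\sqrt n$ points per curve.

**Remark 2.2** Some restriction on $X$ beyond its covariance is necessary. Let $k=1$, and enlarge $\mathcal U_\delta$ by allowing any law of $X$ with the given mean and covariance. Then conclusion (2) holds whatever the value of $J$. Remarks 2.1 and 2.2 are proved in the Appendix.

The next theorem evaluates $J$. Write $\Sigma(X)=\mathrm{var}(Z|X)$.

**Theorem 2.3** *Suppose that Assumptions 1 and 3 hold.*

*(1) If $d=1$, then $J=0$ if and only if $(X,Z)$ is jointly Gaussian.*

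*(2) If $k=1$, then $J=\Omega-E\Sigma(X)=\mathrm{var}\{E(Z|X)-G\}$.*

*(3) If $k=2$ and $\Sigma(X)^{-1}$ is integrable, then $J=E\Sigma(X)-[E\{\Sigma(X)^{-1}\}]^{-1}$.*

*(4) If $k=\infty$ and $H$ has a finite Fisher information matrix $I_H$ for location, then $J=\Omega-I_H^{-1}$.*

*For $d=1$, if the finiteness condition in (3) or (4) fails, then $J=\Omega$.*

When $d>1$, different linear combinations of $H$ can have different orders, and this can make $J$ singular. More polynomials are then available. Call $p$ *admissible* if $E\{\partial^ap(H)|X\}$ is constant for every multi-index $a$, including $a=0$. All polynomials of degree less than $k$ are admissible. Let $\mathcal S_j$ be the space of admissible polynomials of degree at most $j$.

On the polynomials of degree at most $j$, consider the quadratic form
$$\hat M_j(p)=\sum_{l\le L}\sum_a2^{-l}\big[\mathrm{cov}_n\{q_l(\hat X),\partial^ap(\tilde Z)\}\big]^2 .$$
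Let $\hat{\mathcal S}_j$ be the span of its eigenvectors with eigenvalues at most $n^{-1/2}$. Choose the least $j\in\{0,\dots,L\}$ for which the smallest eigenvalue of $\hat J(\hat{\mathcal S}_j)$ exceeds $n^{-1/4}$. Denote the resulting estimators (2.4) by $\check\beta$ and $\check J$.

**Theorem 2.4** *Suppose that Assumptions 1–4 hold and that $(X,v^TZ)$ is not jointly Gaussian for any $v\ne0$. Then there is a least $j^*$ for which $J^*=J(\mathcal S_{j^*})$ is invertible, and*
$$\check J\to_pJ^*,\qquad \sqrt n(\check\beta-\beta_0)\to_dN(0,\sigma^2J^{*-1}).$$

**Remark 2.3** Theorem 2.4 concerns a fixed law, and (2.6) is uniform only among nearby laws of the same order. For $k=1$ the latter is no restriction, since all sufficiently close laws have order one. We do not treat noisy measurements or grids that differ between subjects.

## 3 Variable selection on a slowly refining grid

Let $w_\nu\ge0$ be the derivative of a folded concave penalty such as SCAD (Fan and Li 2001). We need only that, for positive constants $a_1,a_2,a_3$,
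$$w_\nu(u)\ge a_1\nu\quad(0\le u\le a_2\nu),\qquad w_\nu(u)=0\quad(u\ge a_3\nu).$$
Combining the one-step penalty used by Tang and Jin (2019) with the quadratic approximation of Wang and Leng (2007), define
$$\hat\beta_{\rm P}=\arg\min_b\Big\{(b-\hat\beta)^T\hat J(b-\hat\beta)+\sum_{r=1}^dw_{\nu_n}(|\hat\beta_r|)|b_r|\Big\}. \tag{3.1}$$
Partition $\beta_0$ into a block $\beta_{01}$ of nonzero entries and a block $\beta_{02}=0$. Partition the other vectors and matrices accordingly.

**Theorem 3.1** *Under the conditions of Theorem 2.1, if $\nu_n\to0$ and $\sqrt n\nu_n\to\infty$, then*

*(1) Sparsity: $P(\hat\beta_{{\rm P}2}=0)\to1$.*

*(2) Asymptotic normality: $\sqrt n(\hat\beta_{{\rm P}1}-\beta_{01})\to_dN(0,\sigma^2J_{11}^{-1})$.*

*Under the conditions of Theorem 2.4, the same holds with $(\check\beta,\check J,J^*)$ in place of $(\hat\beta,\hat J,J)$.*

The conditions on $\nu_n$ are those for complete curves and do not involve the mesh.

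## 4 Examples

Let $X$ be Brownian motion and $d=1$. Let $e$ be independent of $X$, and let $F\in\mathcal L$. Table 1 lists exact values obtained from Theorem 2.3. In its second and third rows, $e$ is standard normal.

**Table 1** Fraction of the information that survives on a coarse grid

| Covariate $Z$ | $k$ | $J/\Omega$ |
|---|---|---|
| $\max_tX(t)$ | 1 | $1$ |
| $1\{X(1)+e>0\}$ | 1 | $(\pi-3)/(3\pi-3)$ |
| $F+(1+1\{X(1)>0\})e$ | 2 | $9/25$ |
| $F+e$, $e$ uniform or binary | $\infty$ | $1$ |
| $F+e$, $e$ Laplace | $\infty$ | $1/2$ |
| $F+e$, $e$ logistic | $\infty$ | $1-9/\pi^2$ |
| $F+e$, $e$ normal | $\infty$ | $0$ |

In the first and fourth rows, the limit law for complete curves is recovered however slowly the mesh shrinks. In the second row, the root-$n$ rate is retained but only about 2% of the information survives. The values of $m$ and $L$ in Sect. 2 were chosen for the proofs, and we make no claim about finite sample performance.

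## 5 Appendix: Proofs

We write $v^{\otimes2}=vv^T$ and order symmetric matrices in the positive semidefinite sense. The notation $O^*(a_n)$ means $O_p(m^\epsilon a_n)$ for every $\epsilon>0$. In particular, $\exp(CL^2)=O^*(1)$.

By uniqueness of Fourier transforms, an integrable variable orthogonal to every $q_l(X)$ has conditional mean zero given $X$. Hence the $q_l(X)$ span a dense subspace of $L^4(\sigma(X))$, and it suffices to use them in (2.1).

Lemmas A.1–A.3 are proved under any sequence $P_n\in\mathcal U_{\delta_n}$ with $\delta_n\to0$, including $P_n=P$. The matrix $J(\mathcal P)$ always refers to $P$. Let $\Pi_n$ be the projection onto the span of $1$ and $\{X(t):t\in S\}$. Write $F^\perp=F-\Pi_nF$ and
$$R=\langle\gamma,X\rangle^\perp,\qquad U=Z^\perp=H+G^\perp .$$
The mesh of $S$ is at most $2/m$. Thus $E\|\hat X-X\|^2=O(m^{-2\kappa})$, and $\|F^\perp\|_2\to0$ for each fixed $F\in\mathcal L$. It follows that
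$$\|R\|_2=O(m^{-\kappa}),\qquad\|G^\perp\|_2\to0,\qquad\|U\|_r\le Cr\quad(r\ge1). \tag{A.1}$$
For bounded continuous $q$ and a fixed polynomial $p$, weak convergence and uniform integrability give
$$E_{P_n}\{q(\hat X)p(U)\}\to E_P\{q(X)p(H)\}. \tag{A.2}$$

**Lemma A.1** *Let $\mathcal P$ be a space of admissible polynomials that contains the constants and is closed under differentiation. For $p\in\mathcal P$ and bounded $q$, put*
$$\psi=q(\hat X)p(U)-U^TE\{q(\hat X)\nabla p(U)\}.$$
*Then $\mathrm{cov}\{q(\hat X),p(U)\}=0$, $E(F^\perp\psi)=0$ for all $F\in\mathcal L$, and $\psi\in\mathcal I(\mathcal P)$.*

*Proof* Put $\bar p(z)=Ep(H+z)$. The expansion
$$p(U)=\sum_a(G^\perp)^a\partial^ap(H)/a! \tag{A.3}$$
shows that $E\{p(U)|X\}=\bar p(G^\perp)$. Likewise $E\{\nabla p(U)|X\}=\nabla\bar p(G^\perp)$. The vector $(F^\perp,G^\perp)$ is centered Gaussian and independent of $\hat X$. This proves the first claim.

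Stein's (1981) identity and $E(F^\perp H)=0$ give
$$\begin{aligned}E\{F^\perp q(\hat X)p(U)\}&=Eq(\hat X)\,E(F^\perp G^\perp)^TE\nabla\bar p(G^\perp)\\&=E(F^\perp U)^TE\{q(\hat X)\nabla p(U)\},\end{aligned}$$
which is the second claim.

By truncation, (2.1) belongs to $\mathcal I(\mathcal P)$ whenever $q(X)\in L^4$. Applying this to each term of (A.3) shows that $q(\hat X)p(U)-H^TE\{q(\hat X)\nabla p(U)\}\in\mathcal I(\mathcal P)$. Taking $p=1$ in (2.1) shows that $\mathcal I(\mathcal P)$ contains $L^2(\sigma(X))$, and hence the components of $G^\perp$. The third claim follows. □

**Lemma A.2** *Let $R_0=R/\|R\|_2$, with $0/0=0$, and $V=(U^T,R_0)^T$. Uniformly over $f(x,v)=q_l(x)q_{l'}(x)v^a$ with $l,l'\le L$ and $|a|\le2L$,*
$$\mathbb E_nf(\hat X,\tilde V)-Ef(\hat X,V)=O^*(n^{-1/2}).$$
*Moreover, $\max_i|\tilde V_i-V_i|=o_p(n^{-1/4})$.*

*Proof* Let $\xi$ be an orthonormal basis of the range of $\Pi_n$, consisting of $1$ and at most $m+1$ independent standard normal variables. Then
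$$\tilde V_i=V_i-\hat\theta^T\xi_i,\qquad\hat\theta=(\mathbb E_n\xi\xi^T)^{-1}\mathbb E_n\xi V^T .$$
Since $E\xi V^T=0$, Chebyshev's inequality gives $\mathbb E_n\xi V^T=O_p(\sqrt{m/n})$ and $\mathbb E_n\xi\xi^T-I=O_p(m/\sqrt n)$. Therefore
$$\hat\theta=O_p(\sqrt{m/n}),\qquad\hat\theta-\mathbb E_n\xi V^T=O_p(m^{3/2}/n).$$
The last assertion follows from $\max_i|\xi_i|=O_p(\sqrt{m\log n})$ and $m\le n^{1/10}$.

By (A.1), every fixed moment of $(2+|V|)^{2L}$ is $O^*(1)$. Taylor's formula in $v$ now gives
$$\mathbb E_nf(\hat X,\tilde V)=\mathbb E_nf(\hat X,V)-\mathrm{tr}\{\hat\theta^T\mathbb E_n(\xi\nabla f^T)\}+O^*(n^{-1/2}).$$
The first term is $Ef+O^*(n^{-1/2})$. We have $(\mathbb E_n-E)(\xi\nabla f^T)=O^*(\sqrt{m/n})$, and $E(\xi\nabla f^T)=O^*(1)$ by Bessel's inequality. Hence the trace equals
$$\mathbb E_n(V^T\Pi_n\nabla f)+O^*(m^{3/2}/n).$$
The variable $V^T\Pi_n\nabla f$ has mean zero. Its variance is $O^*(1)$, because $\Pi_n\nabla f$ is Gaussian with second moment $O^*(1)$. So the trace is $O^*(n^{-1/2})$.

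All moment bounds are uniform in $f$, and there are $O(L^{d+3})$ functions. Summing the moment bounds gives the uniformity. □

**Lemma A.3** *Let a fixed space $\mathcal P$ satisfy the conditions of Lemma A.1 under every $P_n$, and let $Q$ be the orthogonal projector onto its members of degree at most $L$. Let $\hat{\mathcal P}$ be a space of polynomials of degree at most $L$, determined by the $(X_i,Z_i)$, with projector $\hat Q=Q+O^*(n^{-1/2})$. Compute (2.4) from $\hat{\mathcal P}$. Then there are functions $D=D_n(X,Z)$ and bounded nonrandom matrices $J_n$ with the following properties.*

*(1) $\hat J(\hat{\mathcal P})=J_n+O^*(n^{-1/2})$, $E(D^\perp)^{\otimes2}\le J_n$, $E|D^\perp|^4=O^*(1)$, and*
$$\sqrt n\,\mathbb E_n\{\hat D(\tilde Y-\tilde Z^T\beta_0)\}=\sqrt n\,\mathbb E_n(D^\perp\varepsilon)+o_p(1). \tag{A.4}$$

*(2) Every limit point of $J_n$ is at least $J(\mathcal P)$.*

*(3) If $P_n=P$, then $J_n\le J(\mathcal P)$, $J_n\to J(\mathcal P)$, and $D^\perp\to H^*(\mathcal P)$ in $L^2$.*

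*Proof* Ridge fitted values depend on the regressors only through their inner products. We may therefore let $p$ in (2.3) run through the images under $\hat Q$ of all monomials of degree at most $L$. Let $\psi$ be the corresponding vector from Lemma A.1, formed with $Q$. Put
$$A=E(\psi U^T),\quad B=(E\psi\psi^T+L^{-1}I)^{-1}A,\quad D=B^T\psi,\quad J_n=B^TA .$$
Then $E(DU^T)=J_n$ and $E(D^\perp)^{\otimes2}\le ED^{\otimes2}\le J_n$. Expanding $E(D-U)^{\otimes2}\ge0$ gives $J_n\le EU^{\otimes2}$, so $J_n$ is bounded. Both the population and the sample ridge inverse have operator norm at most $L$. The fourth moment bound follows from (A.1) and the normality of $\Pi_nD$.

Since $\tilde Z=\tilde U$, Lemma A.2 shows that the sample versions of $A$, $B$ and $J_n$ have errors $O^*(n^{-1/2})$. With Lemma A.1, it also gives
$$\mathbb E_n(\hat D\tilde R_0)=E(DR_0)+O^*(n^{-1/2})=O^*(n^{-1/2}).$$
Hence $\sqrt n\,\mathbb E_n(\hat D\tilde R)=O^*(m^{-\kappa})=o_p(1)$ by (A.1).

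Now $\tilde Y-\tilde Z^T\beta_0=\tilde R+\tilde\varepsilon$, and $\mathbb E_n(\hat D\tilde\varepsilon)=\mathbb E_n(\bar D\varepsilon)$, where $\bar D$ is the least squares residual of $\hat D$. Lemma A.2 and the mean value theorem give $\mathbb E_n|\hat D-D|^2=o_p(1)$. Taking residuals is a contraction. Also, the sample projection of $D^\perp$ on $\xi$ has mean square $O^*(m/n)$, since $E(D^\perp\xi^T)=0$. Thus $\mathbb E_n|\bar D-D^\perp|^2=o_p(1)$. The errors are independent of the covariates, so the conditional Chebyshev inequality yields (A.4).

For (2), use the identity
$$v^TJ_nv=\max_w\big[2E\{(w^T\psi)(v^TU)\}-E(w^T\psi)^2-|w|^2/L\big].$$
Fix a finite linear combination $\psi_0$ of the variables (2.1) formed with the $q_l$, and take $w$ to be its coefficient vector. By (A.2),
$$\liminf_n v^TJ_nv\ge2E_P(\psi_0v^TH)-E_P\psi_0^2 .$$
The supremum of the right side over $\psi_0$ is $v^TJ(\mathcal P)v$.

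For (3), Lemma A.1 gives $E\{DH^*(\mathcal P)^T\}=E(DH^T)=E(DU^T)=J_n$. Therefore
$$0\le E\{D-H^*(\mathcal P)\}^{\otimes2}\le J(\mathcal P)-J_n,$$
and the right side tends to zero by (2). Finally, $H\perp\mathcal L$ and $\mathcal L\subset\mathcal I(\mathcal P)$ imply $H^*(\mathcal P)\perp\mathcal L$. So $D^\perp$ has the same limit as $D$. □

*Proof of Theorem 2.1* By Lemmas A.1 and A.2, the sample covariances defining $\hat k$ are uniformly $O^*(n^{-1/2})$ for degrees less than $\min(k,L+1)$. If $k<\infty$, then $\mathrm{cov}_P\{q_l(X),p(H)\}\ne0$ for some $l$ and some monomial $p$ of degree $k$. The corresponding sample covariance converges to this value by (A.2) and Lemma A.2. Hence
$$P_n\{\hat k=\min(k,L+1)\}\to1. \tag{A.5}$$
Lemma A.3 therefore applies to the polynomials of degree less than $k$. Its parts (1) and (3) and the central limit theorem give the result. □

The lower bound rests on the following construction, which does not involve the grid.

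**Lemma A.4** *Fix $\tau,\epsilon>0$, and let $\omega\sim N(0,I_d)$ be independent of $(X,H)$. There are a matrix $\Lambda$ and a constant $C$ such that, for every sufficiently small $\eta>0$, some random element $(X^\circ,W,\zeta)$ has the following properties.*

*(1) $(X^\circ,W)$ is distributed as $(X,H+\tau\omega)$, and $\zeta\sim N(0,I_d)$ is independent of $X^\circ$.*

*(2) For $H'=W-\eta\zeta$, the variable $E\{p(H')|X^\circ,\zeta\}$ is constant when $\deg p<k$, and*
$$|E(H'|X^\circ=x,\zeta)-E(H|X=x)|\le C\eta .$$

*(3) $E\{W-\eta^{-1}\Lambda E(\zeta|X^\circ,W)\}^{\otimes2}\le J+\epsilon I$.*

*Proof* Put $W=H+\tau\omega$, and let $f_\tau(w|x)$ be its conditional density given $X=x$. Let $s=\tau^{-1}E(\omega|X,W)$. Let $\mathcal V_0$ be the span of the functions $q(X)p(W)$ with $q$ bounded and $\deg p<k$, and let $\mathcal V$ be its closure in $L^2(\sigma(X,W))$. Stein's identity gives
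$$E(\psi s)=E\nabla_w\psi,\qquad\psi\in\mathcal V_0. \tag{A.6}$$

Set $B_M=\{x:P(|H|\le M\mid X=x)\ge1/2\}$. Consider bounded measurable functions $\rho(x,w)$ that are supported in $B_M\times\{|w|\le M\}$ for some $M$ and satisfy
$$\int\rho(x,w)p(w)\,dw=0\quad\text{for all }x\text{ and all }p\text{ with }\deg p<k. \tag{A.7}$$
On such a support, $f_\tau$ is bounded away from zero. Thus the ratios $\rho(X,W)/f_\tau(W|X)$ form a linear space $\mathcal R_0$ of bounded variables.

We claim that $\mathcal R_0^\perp\subset\mathcal V$. If $k=\infty$, then $W$ is independent of $X$ and has an exponential moment. Polynomials are then dense in $L^2(\sigma(W))$, so $\mathcal V$ is the whole space.

Let $k<\infty$ and $\psi\perp\mathcal R_0$. Take $\rho(x,w)=1_B(x)\varphi(w)$, where $B\subset B_M$ is measurable and $\varphi$ runs through the orthogonal polynomials of degree at least $k$ on the ball $|w|\le M$. It follows that, for almost every $x\in B_M$, $\psi(x,\cdot)$ is a polynomial of degree less than $k$ on that ball. Letting $M\to\infty$ gives $\psi=\sum_{|a|<k}c_a(X)W^a$. Multiplying by $1\{\max_a|c_a(X)|\le M\}$ and using dominated convergence shows that $\psi\in\mathcal V$. This proves the claim.

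Let $\mathcal R$ be the span of $\mathcal R_0$ and the components of $s$. Take $\psi\perp\mathcal R$, and choose $\psi_j\in\mathcal V_0$ converging to $\psi$. Let a bar denote conditional expectation given $(X,H)$. Each $\bar\psi_j$ is a polynomial in $H$ of degree less than $k$, with bounded coefficients depending on $X$. By (A.6), $E\nabla\bar\psi_j=E(\psi_js)\to0$. Consequently
$$\bar\psi=\lim_j(\bar\psi_j-H^TE\nabla\bar\psi_j)\in\mathcal I .$$
Since $E(\psi\omega)=\tau E(\psi s)=0$, we obtain
$$|E(\psi v^TW)|=|E(\bar\psi v^TH)|\le(v^TJv)^{1/2}\|\psi\|_2 .$$
So the projection of $W$ onto $\mathcal R^\perp$ has second moment matrix at most $J$. Hence there are a matrix $\Lambda$ and $r'\in\mathcal R_0^d$ with $E(W-\Lambda s-r')^{\otimes2}\le J+(\epsilon/2)I$. Perturb $\Lambda$ slightly to make it invertible, and write $\Lambda^{-1}r'=\rho/f_\tau$, where $\rho$ is now vector valued. Then
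$$E\{W-\Lambda(s+\rho/f_\tau)\}^{\otimes2}\le J+\epsilon I. \tag{A.8}$$

Let $\phi$ be the $N(0,I_d)$ density. Put $\chi(u)=cu1\{|u|\le1\}$, with $c$ chosen so that $\int u\chi(u)^T\phi(u)\,du=I$. Put $\tau'=(\tau^2-\eta^2)^{1/2}$. Let $X^\circ$ have the law of $X$, and give $(\zeta,W)$ the conditional density
$$\phi(u)\{f_{\tau'}(w-\eta u|x)+\eta\chi(u)^T\rho(x,w)\}. \tag{A.9}$$
Where the second term in braces is nonzero, the first is bounded below uniformly in $\eta\le\tau/2$. So (A.9) is nonnegative for small $\eta$. Its integral over $w$ is $\phi(u)$ by (A.7). Its integral over $u$ is $f_\tau(w|x)$, because $\chi$ is odd. This proves (1).

For $\deg p<k$, (A.7) gives
$$E\{p(H')|X^\circ=x,\zeta\}=E\{p(H+\tau'\omega)|X=x\},$$
which is constant. The second term of (A.9) changes the conditional mean of $H'$ by at most $C\eta$. This proves (2).

Finally, write $\tau\omega=\tau'\omega_1+\eta\omega_2$ with independent standard normal vectors. Then $E(\omega_2|\omega)=\eta\omega/\tau$, so the first term of (A.9) contributes $\eta s$ to $E(\zeta|X^\circ,W)$. The second contributes $\eta\rho/f_\tau$. Thus (3) is (A.8). □

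*Proof of Theorem 2.2* We begin with the upper bound. Take any $P_n\in\mathcal U_{\delta_n}$ with $\delta_n\to0$. By (A.5), Lemma A.3 applies. Every subsequence has a further subsequence along which $J_n\to J_1\ge J$ and $E(D^\perp)^{\otimes2}\to J_2\le J_1$. Lindeberg's condition holds in (A.4), since for every $c>0$
$$E\big[|D^\perp\varepsilon|^21\{|D^\perp\varepsilon|>c\sqrt n\}\big]\le E|D^\perp|^2\,E\big[\varepsilon^21\{|\varepsilon|>n^{1/4}\}\big]+\frac{\sigma^2E|D^\perp|^4}{c^2\sqrt n}\to0 .$$
Hence $\sqrt n\{\hat\beta-\beta_0(P_n)\}$ has a centered normal limit with covariance $\sigma^2J_1^{-1}J_2J_1^{-1}\le\sigma^2J^{-1}$. By Anderson's lemma (van der Vaart 1998, Lemma 8.5), the middle term of (2.6) is at most the right side.

For the lower bound, fix $\delta,\epsilon>0$. Put $\mu=EZ$, and choose $g\in L_2[0,1]^d$ with $\|G-\mu-\langle g,X\rangle\|_2<\delta/2$. Take $(X^\circ,W,\zeta)$ from Lemma A.4, with first $\tau$ and then $\eta$ small.

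In the span of the first $N_n+2d+1$ eigenfunctions, choose $e=(e_1,\dots,e_d)^T$ such that $\zeta^\circ=\langle e,X^\circ\rangle$ is $N(0,I_d)$ and uncorrelated with
$$X^\circ(t)\ (t\in T_n),\qquad\langle g,X^\circ\rangle,\qquad\langle\gamma,X^\circ\rangle .$$
This is possible because there are $N_n+d+1$ linear constraints. By Assumption 5, $\|e_r\|^2\le1/\lambda_{N_n+2d+1}=o(n)$. Define
$$X=X^\circ+\Phi^T(\zeta-\zeta^\circ),\qquad\Phi(t)=E\{\zeta^\circ X^\circ(t)\}.$$
Then $X$ has the law of $X^\circ$, and $\langle e,X\rangle=\zeta$. The two curves agree on $T_n$ and have the same inner products with $g$ and $\gamma$. Since $\Phi$ vanishes on $T_n$, Assumption 1 gives $\sup_t|\Phi(t)|\le Ch_n^\kappa$.

For $b\in\mathbb R^d$ and an independent error $\varepsilon$, set
$$Z=\mu+\langle g,X\rangle+W,\qquad Y'=b^T(W-\eta^{-1}\Lambda\zeta)+\varepsilon,$$
$$Y=\alpha+\langle\gamma,X\rangle+Z^T\beta_0+Y'. \tag{A.10}$$
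This is model (1.1) with coefficient $\beta_0+b$, intercept $\alpha-b^T\mu$ and slope function $\gamma-b^T(g+\eta^{-1}\Lambda e)$. For each fixed $K$, these converge to their values under $P$, uniformly over $|b|\le Kn^{-1/2}$.

We check the other conditions defining $\mathcal U_\delta$. Let $F$ be the projection of $H'$ onto the closed span of $1$ and the new $X(t)$. The function $E_P(H|X=x)$, evaluated at $X^\circ$, is orthogonal to constants, to linear functionals of $X^\circ$, and to $\zeta$. By Lemma A.4(2), the Gaussian vector $F$ therefore satisfies $\|F\|_2\le C\eta$, uniformly in $n$. The projection and residual of the new $Z$ are
$$\mu+\langle g,X\rangle+\eta\zeta+F\qquad\text{and}\qquad W-\eta\zeta-F .$$
By Lemma A.4(1), the distance and moment conditions hold for small $\tau$, small $\eta$ and large $n$, and $\Omega$ remains invertible.

If $k\ge2$, then $F=0$. As $X$ is a function of $(X^\circ,\zeta)$, Lemma A.4(2) shows that the new order is at least $k$. This is trivial for $k=1$. If $k<\infty$, a nonzero covariance $\mathrm{cov}\{q_l(X),p(H)\}$ with $\deg p=k$ remains nonzero for small $\tau,\eta$ and large $n$. So the new order equals $k$. Thus the laws (A.10) with $|b|\le Kn^{-1/2}$ eventually belong to $\mathcal U_\delta$.

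The observed data are a function of $(X^\circ,W,Y')$ that does not involve $b$, and the law of this triple does not depend on $n$. We use two standard results.

- If a model is differentiable in quadratic mean, so is the model for any statistic, and its score is the conditional expectation of the original score (Le Cam and Yang 1988).
- In such a model with invertible information $I_0$, the local asymptotic minimax risk is at least $\int\ell\,dN(0,I_0^{-1})$ for every loss $\ell\ge0$ with symmetric convex sublevel sets (van der Vaart 1998, Theorem 8.11).

The model for $(X^\circ,W,\zeta,Y')$ is a normal linear regression with square integrable regressors. By the first result, the score of $(X^\circ,W,Y')$ at $b=0$ is
$$\sigma^{-2}Y'\{W-\eta^{-1}\Lambda E(\zeta|X^\circ,W)\}.$$
Append an independent $N(\epsilon^{1/2}b,\sigma^2I)$ vector to each observation, which can only reduce the minimax risk. The information is then invertible and, by Lemma A.4(3), at most $\sigma^{-2}(J+2\epsilon I)$. The second result and Anderson's lemma give
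$$\liminf_n\inf_{\bar\beta}r_{n,\delta}(\bar\beta)\ge\int\ell\,dN\{0,\sigma^2(J+2\epsilon I)^{-1}\}.$$
Letting $\epsilon\to0$ proves (1). Taking $\ell(u)=1\{|u|>M\}$ and letting $\epsilon\to0$ proves (2). □

*Proof of Remarks 2.1 and 2.2* For Remark 2.1, take instead a subgrid $S$ with $O(\sqrt n)$ points and mesh $O(n^{-1/2})$. Independence of the Brownian bridges between its points gives $\|R\|_2=O(n^{-1/2})$. The eigenvalues of the Gaussian Gram matrix $\mathbb E_n\xi\xi^T$ tend to one, because its dimension is $o(n)$. Hence $\mathbb E_n|\tilde Z-H|^2=o_p(1)$, and
$$\begin{aligned}\mathbb E_n(\tilde Z\tilde R)&=\mathbb E_n(UR)-\mathbb E_n(U\xi^T)(\mathbb E_n\xi\xi^T)^{-1}\mathbb E_n(\xi R)\\&=E(G^\perp R)+O_p(n^{-1/2}\|R\|_2)=o_p(n^{-1/2}).\end{aligned}$$
So the error of the least squares estimator is $\Omega^{-1}\mathbb E_n(H\varepsilon)+o_p(n^{-1/2})$.

For Remark 2.2, repeat the construction (A.10) with $(X^\circ,W)$ distributed as $(X,H)$, with $\Lambda=\Omega^{1/2}$, and with
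$$\zeta=\eta\Omega^{-1/2}W+(1-\eta^2)^{1/2}\omega .$$
This $\zeta$ has identity covariance and is uncorrelated with $X^\circ$, so $X$ retains its mean and covariance. The residual of $Z$ is $W-\eta\Omega^{1/2}\zeta$. The laws therefore lie in the enlarged neighborhood for small $\eta$ and large $n$. The score of $(X^\circ,W,Y')$ is zero, so the lower bound holds with $J$ replaced by $0$. □

*Proof of Theorem 2.3* For $d=1$, $J=0$ means that $H$ is orthogonal to all the variables (2.1). Equivalently,
$$E(H^{j+1}|X)=j\Omega E(H^{j-1}|X),\qquad0\le j<k,$$
where the right side is zero for $j=0$. If $k$ were finite, the case $j=k-1$ would make $E(H^k|X)$ constant, a contradiction. So $k=\infty$, and the recursion gives the moments of $N(0,\Omega)$. Hence $H$ is normal and independent of $X$. Conversely, such an $H$ satisfies the recursion. This proves (1).

If $k=1$, then $\mathcal I=L^2(\sigma(X))$ and $H^*=E(H|X)$, which gives (2).

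Let $k\ge2$, and let $\mathcal V$ now be the closed span of the $q(X)p(H)$ with $\deg p<k$. It contains the components of $H$. Suppose that $s\in\mathcal V^d$ satisfies
$$E\{q(X)p(H)s\}=E\{q(X)\nabla p(H)\}\qquad(\deg p<k,\ q\text{ bounded}). \tag{A.11}$$
Then $E(sH^T)=I$. The map $\psi\mapsto\psi-H^TE(\psi s)$ is therefore a continuous projection of $\mathcal V$ onto $\mathcal V\cap s^\perp$, and so $\mathcal I=\mathcal V\cap s^\perp$. It follows that
$$H-H^*=(Ess^T)^{-1}s,\qquad J=\Omega-(Ess^T)^{-1}.$$
For (3), take $s=\Sigma(X)^{-1}H$, which lies in $\mathcal V^d$ by truncation, and note that $\Omega=E\Sigma(X)$. For (4), take $s=-\nabla f(H)/f(H)$, where $f$ is the density of $H$. It lies in $\mathcal V^d$ by density of polynomials, and (A.11) follows by integration by parts.

Finally, suppose that $d=1$, $k\ge2$ and $J<\Omega$. The variable $s=(H-H^*)/(\Omega-J)$ is orthogonal to $\mathcal I$ and has $E(sH)=1$, so it satisfies (A.11).

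If $k=2$, this gives $E(sH|X)=1$. By the Cauchy–Schwarz inequality, $\Sigma(X)^{-1}\le E(s^2|X)$, which is integrable.

If $k=\infty$, it gives $E(se^{iuH})=iuEe^{iuH}$ for real $u$, since both sides are analytic in a strip and have the same derivatives at zero. The law $P_H$ of $H$ thus has distributional derivative $-E(s|H=\cdot)P_H$. So it has an absolutely continuous density with finite Fisher information. This proves the last assertion. □

*Proof of Theorem 2.4* Fix $v\ne0$. Polynomials in $v^Tz$ of degree less than the order of the scalar residual $v^TH$ are admissible. By Theorem 2.3(1), applied to $v^TZ$, one of the resulting variables (2.1) is correlated with $v^TH$. Hence $v^TJ(\mathcal S_j)v>0$ for some $j$. The kernels of the $J(\mathcal S_j)$ decrease and have trivial intersection, so $j^*$ exists.

Fix $j\le j^*$. By Lemmas A.1 and A.2, $\hat M_j=O^*(n^{-1})$ on the unit sphere of $\mathcal S_j$. By Lemma A.2, (A.2) and dominated convergence, $\hat M_j$ converges in probability to the form
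$$\sum_{l\ge1}\sum_a2^{-l}[\mathrm{cov}\{q_l(X),\partial^ap(H)\}]^2,$$
whose kernel is $\mathcal S_j$. So, with probability tending to one, $\dim\hat{\mathcal S}_j=\dim\mathcal S_j$ and the remaining eigenvalues exceed a constant $c>0$.

Let $Q$ and $\hat Q$ be the projectors onto $\mathcal S_j$ and $\hat{\mathcal S}_j$. For unit $p\in\mathcal S_j$,
$$c|(I-\hat Q)p|^2\le\hat M_j(p)=O^*(n^{-1}).$$
As the dimensions agree, $\hat Q-Q=O^*(n^{-1/2})$. Thus Lemma A.3 applies with $\mathcal P=\mathcal S_j$ and $P_n=P$.

For $j<j^*$, the matrix $J_n\le J(\mathcal S_j)$ is singular, so the smallest eigenvalue of $\hat J(\hat{\mathcal S}_j)$ is $O^*(n^{-1/2})$. For $j=j^*$, we have $\hat J(\hat{\mathcal S}_j)\to_pJ^*$. Hence $j^*$ is selected with probability tending to one, and Lemma A.3 gives the limit law. □

*Proof of Theorem 3.1* With probability tending to one, $\hat J$ is positive definite, the weights in (3.1) vanish on the first block, and they are at least $a_1\nu_n$ on the second. Put
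$$b_1=\hat\beta_1+\hat J_{11}^{-1}\hat J_{12}\hat\beta_2,\qquad b_2=0 .$$
At $b$, the gradient of the quadratic term is zero on the first block and $O_p(n^{-1/2})=o_p(\nu_n)$ on the second. So, with probability tending to one, $b$ satisfies the subgradient conditions and is the unique minimizer. Finally,
$$b_1-\beta_{01}=\hat J_{11}^{-1}\{\hat J(\hat\beta-\beta_0)\}_1,\qquad\sqrt n\hat J(\hat\beta-\beta_0)\to_dN(0,\sigma^2J),$$
which gives (2). The same argument applies to $(\check\beta,\check J,J^*)$. □
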